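# The Exact Noise Threshold for the Generalization of Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) trained on a graph sampled from a manifold tolerate a small mismatch between the training and test models. Existing guarantees are perturbative, and do not say how much mismatch makes a GNN fail. We determine this amount when the test points are displaced by Gaussian noise and the edges of their Gaussian kernel graph are removed at random. The answer is an explicit index $\Theta$ of the noise level, bandwidth, sample size, removal rate and dimensions. If $\Theta$ stays below one, the generalization gap tends to zero, uniformly over the parameters of a deep network. If $\Theta$ stays above one, the GNN converges to a network that ignores the graph. The result holds for every growth rate of the ambient dimension. In fixed dimension, the tolerated noise can exceed the bandwidth by a power of the sample size. In high dimension, we find the critical noise level with its exact constant.

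## 1 Introduction

A GNN is seldom deployed on data as clean as its training data. For graphs sampled from a manifold, Wang, Cerviño and Ribeiro [1] bound the resulting generalization gap when the test manifold is a small deformation of the training manifold. Their experiments go further: they add Gaussian noise to the points, remove edges at random, and mask features. None of these operations is a smooth deformation. This leaves open whether a GNN survives such mismatch, and where it stops surviving.

Perturbation bounds cannot locate that point, because they compare the noisy and clean graphs edge by edge. Once the noise exceeds the bandwidth, almost every pair of neighbors is pulled apart, and the two graphs have little in common.

We show that GNNs generalize well beyond this regime, and then fail abruptly. Take $N$ points on a $d$-dimensional manifold in $\mathbb R^M$, bandwidth $\epsilon$, and noise of standard deviation $\gamma\to0$ in each coordinate. Keep each edge with probability $p$, and normalize the Laplacian by the expected degree. The critical noise level is

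$$
\gamma_c=\epsilon\,(pN\epsilon^d)^{\frac{1+o(1)}{M-d}}\qquad\text{if } M \text{ is fixed},\tag{1}
$$

$$
\gamma_c\sim\epsilon\left(\frac1M\min\Big\{\frac43\log(pN\epsilon^d),\ 8\log\frac1\epsilon\Big\}\right)^{1/4}\qquad\text{if } M\gg\log N.\tag{2}
$$

Our contributions are the following.

1. We locate the transition for every growth rate of $M$, with (1) and (2) as its extreme cases.
2. We identify the limit on both sides: the clean manifold neural network below the threshold, and a nodewise perceptron above it.
3. We show that failure has two causes. Either the edge weight condenses on isolated pairs, or hubs leave the typical node almost disconnected.
4. We find the corresponding threshold for the random-walk Laplacian in its degree-weighted norm, and extend the results to noisy features and graph classification.

## 2 Related Works

### 2.1 In-Distribution Generalization of GNNs

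Generalization bounds on a fixed manifold appear in [2]. They build on the convergence of graph Laplacians for noiseless samples [8, 9, 10]. We use the interpolation strategy of [8], with a Gaussian interpolant related to [22], and the variational convergence of Mosco [20].

### 2.2 Stability of GNNs under Mismatch

Stability is known for small perturbations of the graph operator [4], of a random graph model [5], and of a manifold [1, 3]. Closest to our mismatch model, [6] propagates an entrywise bound on a perturbed Gaussian kernel through a GNN. These results are upper bounds in terms of the size of the perturbation. They do not identify a point of failure.

### 2.3 Graph Laplacians of Noisy Data

Ageev and Aizenbud [7] prove spectral convergence rates for bounded displacements that are small compared with the bandwidth. In high dimension, the effect of noise can be reduced by zeroing the diagonal [11] or by doubly stochastic scaling [12, 13]. The latter also handles heteroskedastic noise, which we do not treat. These analyses control individual weights. For Gaussian noise, entrywise closeness requires $M\gamma^4/\epsilon^4\to0$, even after one factor per node is divided out. At both (1) and (2), that quantity diverges. Random matrix results for $M\asymp N$ appear in [14].

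Sums of Gaussian weights undergo a freezing transition, as in Derrida's random energy model [16]. Biroli and Mézard [15] describe it for kernel density estimation, and our formula for the degree of a typical node is of that type. Our subject is diffusion across the whole graph, whose threshold differs in general from that of a typical row sum.

## 3 Neural Networks on Manifolds

Fix a smooth, closed, connected manifold $\mathcal M\subset\mathbb R^n$ of dimension $d\ge1$. Let $\mu$ be a probability measure on it with a smooth positive density $\rho$. Put $\bar\rho=\int\rho\,d\mu$ and $\hat\mu=\rho\mu/\bar\rho$. The energy $\mathcal E(f)=\frac12\int|\nabla f|^2d\hat\mu$ defines the operators

$$
\mathcal Lf=-\frac{\operatorname{div}(\rho^2\nabla f)}{2\bar\rho\rho}\quad\text{on }L^2(\mu),\qquad
\mathcal L^{\rm rw}f=-\frac{\operatorname{div}(\rho^2\nabla f)}{2\rho^2}\quad\text{on }L^2(\hat\mu).
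$$

The first is the operator of [1], up to the constant $\bar\rho$. A manifold neural network (MNN) maps a vector-valued input $f_0=f$ through the layers

$$
f_l=\sigma\Big(\sum_{t=0}^{K-1}\mathbf H_{lt}\,e^{-t\mathcal L}f_{l-1}\Big).\tag{3}
$$

Its output is $\Phi(\mathbf H,\mathcal L,f)$. For a target $g$ and a loss $\ell$, its risk is $R_{\mathcal L}(\mathbf H)=\int\ell(\Phi(\mathbf H,\mathcal L,f),g)\,d\mu$. Replacing $\mathcal L$ by $0$ gives a perceptron that acts on each point separately, with risk $R_0(\mathbf H)$.

**Assumption 1.** The depth, the widths and $K$ are arbitrary but fixed, and $\mathbf H$ ranges over a compact set $\mathcal H$. The functions $f,g,\ell$ are continuous. The activation $\sigma$ is 1-Lipschitz, and so is $\ell$ in its first argument.

## 4 Geometric Graph Neural Networks

Regard $\mathbb R^n$ as a subspace of $\mathbb R^M$. Draw $x_1,\dots,x_N$ independently from $\mu$, and obtain $\tilde x_i$ by adding independent $\mathcal N(0,\gamma^2\mathrm{Id}_M)$ noise. With independent Bernoulli$(p)$ variables $B_{ij}=B_{ji}$, set

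$$
W_{ij}=B_{ij}\exp\Big(-\frac{|\tilde x_i-\tilde x_j|^2}{2\epsilon^2}\Big),\qquad W_{ii}=0,\qquad D_i=\sum_jW_{ij}.
$$

Let $\mathbf D=\operatorname{diag}(D_i)$ and $\mathbf P=\mathbf D^{-1}\mathbf W$, with $P_{ii}=1$ at isolated nodes. The graph Laplacians are

$$
\mathbf L=\frac{\mathbf D-\mathbf W}{\epsilon^2\,\mathbb ED_1},\qquad \mathbf L^{\rm rw}=\frac{\mathrm{Id}-\mathbf P}{\epsilon^2}.
$$

With $\Delta_i=D_i/\mathbb ED_1$, they are self-adjoint for $\|u\|_N^2=\frac1N\sum_i|u_i|^2$ and $\|u\|_D^2=\frac1N\sum_i\Delta_i|u_i|^2$, respectively.

Write $\mathbf Sf=(f(x_i))_i$. The GNN $\Phi(\mathbf H,\mathbf L,\mathbf Sf)$ is (3) with $\mathbf L$ in place of $\mathcal L$. Its risk is the average loss over the nodes, with labels $g(x_i)$.

## 5 Generalization of GNNs under Noise

### 5.1 The Mismatch Model

The training graph is clean, with $\gamma=0$ and $p=1$. The test graph has parameters $\gamma$ and $p$. The generalization gap is

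$$
GA=\sup_{\mathbf H\in\mathcal H}|R_{\rm test}(\mathbf H)-R_{\rm train}(\mathbf H)|.
$$

**Assumption 2.** The parameters $\epsilon,\gamma,p$ and $M\ge n$ may depend on $N$. We have $\gamma\to0$, and for some $c_0>0$, $\epsilon\le N^{-c_0}$ and $pN\epsilon^d\ge N^{c_0}$.

**Definition 1 (Noise index).** Let

$$
m=M-d,\qquad s=\gamma^2/\epsilon^2,\qquad r=\frac s{1+s},\qquad\Lambda=\log(pN\epsilon^d).
$$

For $0\le a\le r$, put

$$
E(a,v)=\frac m2\Big(\log\frac1{1-a}-a+a^2v\Big),\qquad
J(a)=E(a,1)+\frac m2\Big(s(1-a)(2-a)-\log(1+2s)\Big).
$$

Let $a_*$ be the largest $a\le r$ with $E(a,1)\le\Lambda$. Define

$$
I=\frac m2\Big(\log(1+s)-\frac s{1+2s}\Big),\qquad J=J(a_*),\qquad
\Theta=\max\Big\{\frac I\Lambda,\ \frac J{\log\epsilon^{-2}}\Big\}.
$$

Informally, an edge drawn in proportion to its weight carries a share $e^{I-\Lambda}$ of the expected degree of its endpoint. A typical node has $e^{-J}$ times the expected degree.

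**Definition 2.** The Laplacian $\mathbf L$ is *faithful* if, for every network satisfying Assumption 1,

$$
\sup_{\mathbf H\in\mathcal H}\big\|\Phi(\mathbf H,\mathbf L,\mathbf Sf)-\mathbf S\Phi(\mathbf H,\mathcal L,f)\big\|_N\to0\quad\text{in probability}.
$$

It is *frozen* if this holds with $0$ in place of $\mathcal L$. We use the same terms for $\mathbf L^{\rm rw}$, with limit $\mathcal L^{\rm rw}$, and for the norm $\|\cdot\|_D$.

### 5.2 Generalization at the Node Level

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\limsup\Theta<1$, then $\mathbf L$ is faithful and $GA\to0$ in probability.*

*(b) If $\liminf\Theta>1$, then $\mathbf L$ is frozen and $GA\to\sup_{\mathbf H}|R_0(\mathbf H)-R_{\mathcal L}(\mathbf H)|$ in probability.*

*(c) If $I\le\frac32\Lambda$, both statements remain true when $\mathbb ED_1$ is replaced by the observed average degree.*

*Proof.* See Appendix A. ∎

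The limit in (b) is positive already for a single filter. Take $\mathcal Lf=\lambda f$ with $\lambda>0$, the filter $e^{-\mathcal L}$, the target $e^{-\lambda}f$ and the absolute loss. The gap then tends to $(1-e^{-\lambda})\|f\|_{L^1(\mu)}$.

**Remark 1.** We have $J\ge J(r)=\frac m2(r-\log(1+r))$, with equality if $E(r,1)\le\Lambda$. Also $E(r,1)-I=\frac{mr^3}{2(1+r)}$. When $I=O(\log N)$, this difference is $o(\log N)$ if $M/\log N$ tends to $0$ or $\infty$.

For fixed $M$ and $\gamma\ge\epsilon$, we have $I=m\log(\gamma/\epsilon)+O(1)$ and $J(r)=O(1)$, which gives (1). For small $s$, we have $I\sim\frac34ms^2$ and $J(r)\sim\frac14ms^2$, which gives (2). For example, a surface in $\mathbb R^3$ with $p=1$ and $\epsilon=N^{-2/5}$ has $\gamma_c=\epsilon^{1/2+o(1)}$.

**Remark 2.** Normalization matters. By Lemma 1, keeping the normalizing constant of the training graph multiplies the test Laplacian by $(1+o(1))\,p(1+2s)^{-m/2}$. The network then diffuses at the wrong speed unless $p\to1$ and $m\gamma^2\ll\epsilon^2$. By part (c), dividing by the observed average degree repairs this up to the threshold, without knowledge of $\gamma$, $p$ or $d$.

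Row normalization can remove the second cause of failure.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) In $\|\cdot\|_D$, the operator $\mathbf L^{\rm rw}$ is faithful if $\limsup I/\Lambda<1$, and frozen if $\liminf I/\Lambda>1$. The weights of this norm sum to $1+o(1)$ in probability whenever $I\le\frac32\Lambda$.*

*(b) If $\limsup E(r,1)/\Lambda<1$, then $\mathbf L^{\rm rw}$ is also faithful in $\|\cdot\|_N$, whatever the value of $J$.*

Noisy features are covered as well.

**Proposition 1.** *Suppose that $\limsup\Theta<1$ and that the first layer has no tap at $t=0$. Add errors to the test features that, given the points and the graph, are independent across nodes, centered, and of bounded variance. Then the conclusion of Theorem 1(a) still holds.*

This includes masking features at a fixed rate, if the surviving features are rescaled to preserve their mean.

### 5.3 Extension to Graph Classification

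Take finitely many labeled manifolds, with one training graph and one test graph from each. Predict a label from the average output over the nodes, and sum the losses.

**Corollary 1.** *If every manifold has $\limsup\Theta<1$, the graph-level gap tends to zero in probability. For a manifold with $\liminf\Theta>1$, the test prediction converges to $\int\Phi(\mathbf H,0,f)\,d\mu$, which depends only on the distribution of the features.*

*Proof.* The average over the nodes is 1-Lipschitz for $\|\cdot\|_N$. Apply Theorem 1 and the law of large numbers on a finite net of $\mathcal H$. ∎

## 6 Conclusion

We located the noise level at which a geometric GNN stops generalizing, and identified the network on both sides of it. The proof uses a Gaussian kernel, isotropic Gaussian noise, and a fixed manifold. It gives no convergence rate and does not treat $\Theta\to1$. The negative results concern the stated Laplacians and norms, so they do not limit methods that first denoise the points.

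## References

1. Z. Wang, J. Cerviño, A. Ribeiro. Generalization of graph neural networks is robust to model mismatch. arXiv:2408.13878.
2. Z. Wang, J. Cerviño, A. Ribeiro. A manifold perspective on the statistical generalization of graph neural networks. ICML, 2025.
3. Z. Wang, L. Ruiz, A. Ribeiro. Stability to deformations of manifold filters and manifold neural networks. *IEEE Trans. Signal Process.*, 2024.
4. F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.
5. N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. NeurIPS, 2020.
6. C. F. Deberaldini Netto, J. Brown, L. Ruiz. On the robustness of geometric graph neural networks to manifold perturbations. arXiv:2612.35909.
7. D. Ageev, Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573.
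8. D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.
9. J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
10. N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
11. N. El Karoui, H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Ann. Statist.*, 2016.
12. B. Landa, R. Coifman, Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.*, 2021.
13. X. Cheng, B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. *Inf. Inference*, 2024.
14. X. Ding, H.-T. Wu. Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. *IEEE Trans. Inf. Theory*, 2023.
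15. G. Biroli, M. Mézard. Kernel density estimators in large dimensions. Preprint, 2024.
16. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
17. T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA, 2019.
18. G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 1988.
19. R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.
20. U. Mosco. Composite media and asymptotic Dirichlet forms. *J. Funct. Anal.*, 1994.
21. M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.
22. X. Cheng, N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.*, 2022.

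## Appendix A. Proofs

Below the threshold, almost all of the edge weight may sit on a vanishing fraction of the nodes. We first show that these nodes diffuse correctly (Lemma 5), and then that the other nodes follow them (Lemma 6).

The constants $c,C>0$ do not depend on $N$ and may change from line to line. A term $o_P(1)$ tends to zero in probability and never depends on the vector $u$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$.

By passing to subsequences, we assume that $M$ is constant or that $M\to\infty$. In the first case we enlarge $n$ to $M$. Write $\tilde x_i=(y_i,\gamma\xi_i)$ with $y_i\in\mathbb R^n$. The *marks* $\xi_i$ have law $\nu=\mathcal N(0,\mathrm{Id}_{M-n})$ and are independent of the $x_i$ and $y_i$. They are trivial when $M=n$.

### A.1 Geometry of the noisy points

Let $\varphi_h$ be the density of $\mathcal N(0,h\,\mathrm{Id}_n)$. Set

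$$
h=\epsilon^2/2,\qquad b^2=\gamma^2+h,\qquad q=\mu*\varphi_{b^2},\qquad Z=\int q^2,\qquad d\omega=q^2dz/Z,
$$

$$
\tau_z(y)=\varphi_h(y-z)/q(z),\qquad k=pN\epsilon^d(1+s)^{-(n-d)/2}.
$$

Then $\mathbb E\tau_z(y_1)=1$. Define

$$
\kappa_{ij}=\frac{B_{ij}}p\frac{\varphi_{2h}(y_i-y_j)}Z=\frac{B_{ij}}p\int\tau_z(y_i)\tau_z(y_j)\,d\omega(z),\tag{4}
$$

$$
A_{ij}=A(\xi_i,\xi_j)=(1+2s)^{(M-n)/2}e^{-s|\xi_i-\xi_j|^2/2}.
$$

Both have mean one, so $W_{ij}/\mathbb ED_1=\kappa_{ij}A_{ij}/(N-1)$. Put $\delta_i=\mathbb E[\kappa_{ij}\mid y_i]$ and $\beta_i=\beta(\xi_i)=\mathbb E[A_{ij}\mid\xi_i]$. In their respective norms, both Laplacians have the quadratic form

$$
\mathcal E_N(u)=\frac1{2\epsilon^2N(N-1)}\sum_{i\ne j}\kappa_{ij}A_{ij}(u_i-u_j)^2.
$$

Let $\mathcal T_R$ be the tube of points $z=x+bt$, where $x\in\mathcal M$ and $t$ is a normal vector at $x$ with $|t|\le R$. Extend each smooth $\phi$ on $\mathcal M$ to a function $\phi^e\in C_c^\infty(\mathbb R^n)$ that is constant along normals near $\mathcal M$.

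**Lemma 1.**

*(i) We have $\mathbb ED_1\sim\bar\rho(2\pi)^{d/2}pN\epsilon^d(1+2s)^{-m/2}$, and*

$$
q\le CZ,\qquad\delta_1\le C,\qquad\kappa_{12}\le CN/k,\qquad\mathbb E\kappa_{12}|y_1-y_2|^4\le C\epsilon^4.
$$

*Moreover, $1/\delta_1$ is bounded in probability, and $\mathbb E\delta_1\phi(x_1)\to\int\phi\,d\hat\mu$ for continuous $\phi$.*

*(ii) Fix $R$. Uniformly on $\mathcal T_R$,*

$$
d\omega=(1+o(1))\pi^{-(n-d)/2}e^{-|t|^2}dt\,d\hat\mu(x).
$$

*Tilt the law of $y_1$ by $\tau_z$, and call the resulting mean $\bar y_z$. The tilted law has covariance at most $(1+o(1))h\,\mathrm{Id}$ and fourth central moment at most $C_Rh^2$. For all $y$,*

$$
\tau_z(y)\big(1+|y-\bar y_z|^2/h\big)\le C_R\,pN/k.
$$

*(iii) For smooth $\phi$, $\limsup\mathbb E\,\mathcal E_N((\phi^e(y_i))_i)\le\mathcal E(\phi)$.*

*Proof.* Write $\mathcal M$ locally as a graph over its tangent space. Laplace's method gives, uniformly on $\mathcal T_R$,

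$$
q(z)\sim\rho(x)(2\pi b^2)^{-(n-d)/2}e^{-|t|^2/2}.
$$

It also shows that under the measure $\varphi_{b^2}(z-x')d\mu(x')/q(z)$, the vector $(x'-x)/b$ converges, with all moments, to a standard Gaussian on $T_x\mathcal M$. Since balls of radius $\varrho$ have $\mu$-measure at most $C\varrho^d$, we have $q\le Cb^{d-n}$ everywhere. The same facts hold with $b^2$ replaced by any comparable variance.

In particular, $Z=\int\mu*\varphi_{2b^2}\,d\mu\sim\bar\rho(4\pi b^2)^{-(n-d)/2}$. The formula for $\omega$ and part (i) follow, using

$$
\delta_1=\frac{\mu*\varphi_{b^2+h}(y_1)}Z,\qquad
\mathbb E[\delta_1\mid x_1]=\frac{\mu*\varphi_{2b^2}(x_1)}Z,\qquad
|y|^4\varphi_{2h}(y)\le C\epsilon^4\varphi_{4h}(y).
$$

Under the tilted law, $x_1$ has the law of $x'$ above. Given $x_1$, the point $y_1$ is Gaussian with mean $z+h(x_1-z)/b^2$ and variance $h\gamma^2/b^2$. Its covariance is therefore at most $h\gamma^2/b^2+(1+o(1))h^2/b^2=(1+o(1))h$. This representation also gives the fourth moment bound and $|\bar y_z-z|\le C_R\sqrt h$. The pointwise bound follows from the lower bound on $q$.

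For (iii), insert (4). On $\mathcal T_R$, Taylor's formula and (ii) give

$$
\mathbb E\,\tau_z(y_1)\tau_z(y_2)\big(\phi^e(y_1)-\phi^e(y_2)\big)^2\le2h\big(|\nabla\phi(x)|^2+o(1)\big).
$$

By Cauchy–Schwarz and (i), the complement contributes at most $C\omega(\mathcal T_R^c)^{1/2}$ to the energy. Let $N\to\infty$, then $R\to\infty$. ∎

### A.2 The marks

Let $w_v$ and $T_a(\xi,\cdot)$ be the densities of $\mathcal N(0,v\,\mathrm{Id})$ and $\mathcal N(a\xi,(1-a)\mathrm{Id})$ with respect to $\nu$. Put $v_*=1/(1+r)$. Completing the square gives

$$
\beta=w_{v_*},\qquad A(\xi,\xi')=\beta(\xi)T_r(\xi,\xi'),\qquad I=E(r,v_*).
$$

Let $P_{a,v}$ be the law with density $w_v(\xi)T_a(\xi,\xi')$. Its second marginal has variance $v'=a^2v+1-a$. The law $Q=P_{r,v_*}$ has density $A$ and is symmetric.

With $\alpha=(M-n)/m\le1$ and $v\in[v_*,1]$, expectations under $P_{a,v}$ satisfy

$$
\mathbb E\log T_a=\alpha E(a,v),\qquad\mathbb E\log(w_vT_a/A)\le\alpha J(a).\tag{5}
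$$

The first identity is a direct computation, as is equality in the second at $v=1$. By the chain rule, the second expectation is the relative entropy of $w_v$ with respect to $w_{v_*}$, plus the mean relative entropy of $T_a(\xi,\cdot)$ with respect to $T_r(\xi,\cdot)$. Both terms are nondecreasing in $v\ge v_*$.

We also have

$$
\mathbb E_Q\log(T_r/k)=I-\Lambda+O(1),\qquad
\mathbb E_Q\log\beta=\frac{\alpha m}2\Big(\log(1+r)-\frac r{1+r}\Big)\le\frac{\alpha I}3.\tag{6}
$$

The last inequality follows by comparing derivatives in $r$. Further,

$$
I\ge\frac{mr^2}4,\qquad I\ge\frac m2\Big(\log(1+s)-\frac12\Big),\qquad
J'(a)=-\Big(\frac{s(1-a)}a-1\Big)\partial_aE(a,1)\le0.\tag{7}
$$

In particular, if $M\to\infty$ and $I=O(\log N)$, then $1+s=N^{o(1)}$ and $\log k=\Lambda-o(\log N)$.

We will use the implication

$$
I\le\min\{2E(a,1),\ E(a,1)+Cm\}\quad\Longrightarrow\quad s(1-a)\le C'a.\tag{8}
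$$

To prove it, note that $E(a,1)\le\frac m2\log\frac1{1-a}$, so (7) bounds $(1-a)/(1-r)$. Also $r\le3a$. This is clear for $a\ge1/2$, and otherwise follows from $E(a,1)\le ma^2$.

**Concentration.** Suppose $a\le r$, $s(1-a)\le Ca$ and $v,v'\in[v_*,1]$. Under $P_{a,v}$, write $\xi'=a\xi+\sqrt{1-a}\,\xi''$ with $\xi''$ standard Gaussian. Consider $\log T_a$, $\log w_v(\xi)$, $\log w_{v'}(\xi')$ and $\log A$. Each is a constant plus a sum of $M-n$ independent Gaussian quadratic forms with coefficients $O(r)$, so each has variance $O(mr^2)$. If $mr^2=O(\log N)$, Bernstein's inequality shows that each deviates from its mean by $\eta\log N$ with probability at most $N^{-c(\eta)}$.

Hence $\limsup I/\Lambda<1$ implies, by (6),

$$
Q\big(A>N^{-c}k\beta(\xi)\ \text{ or }\ \beta(\xi)>N^{-c}k\big)\le N^{-c}.\tag{9}
$$

**Lemma 2 (Row sums).** *Let $F$ be a probability density with respect to $\nu\otimes\nu$, with first marginal $w$. Suppose $F\le N^{-c}kw(\xi)$ outside a set of $F$-probability at most $N^{-c}$. Then*

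$$
\mathbb E\Big|\frac1{N-1}\sum_{j\ne1}\kappa_{1j}F(\xi_1,\xi_j)-\delta_1w(\xi_1)\Big|\le CN^{-c/2}.
$$

*Proof.* The exceptional set contributes at most $2N^{-c}$. Given $(y_1,\xi_1)$, the rest is an average of independent terms. By Lemma 1(i), its variance is at most $CN^{-c}w(\xi_1)^2$. ∎

Apply this with $F=A$. If $\limsup I/\Lambda<1$, we obtain

$$
\mathbb E|\Delta_1-\delta_1\beta_1|\to0,\qquad\frac1N\sum_i\Delta_i\phi(x_i)=\int\phi\,d\hat\mu+o_P(1).\tag{10}
$$

The second claim follows from the first, Lemma 1(i) and Chebyshev's inequality, after truncating $\beta$ at $N^{-c}k$.

The next lemma adapts expander pruning [17] to the marks.

**Lemma 3 (A well-connected core).** *Suppose $\limsup I/\Lambda<1$. There is a symmetric kernel $0\le A^\circ\le A$, with $\beta^\circ(\xi)=\int A^\circ(\xi,\cdot)\,d\nu$, such that*

$$
\vartheta:=\int\beta^\circ d\nu\to1,\qquad A^\circ(\xi,\xi')\le N^{-c}k\beta^\circ(\xi),\qquad\beta^\circ\le N^{-c}k.
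$$

*The reversible chain with transition density $A^\circ/\beta^\circ$ has spectral gap at least $\mathfrak g=N^{-o(1)}$.*

*Proof.* If $M=n$, take $A^\circ=1$ and $\mathfrak g=1$. Otherwise put $\psi=(1-r)/8=N^{-o(1)}$, and write $|S|=\int_S\beta\,d\nu$. The Gaussian chain $T_r$ has eigenvalues $1,r,r^2,\dots$, so $Q(S\times S^c)\ge8\psi|S||S^c|$.

Obtain $Q'$ from $Q$ by removing the event in (9) and its mirror image. Consider the sets $S$ with $|S|\le3/4$ and $Q'(S\times S^c)\le\psi|S|$. Each of them satisfies $2\psi|S|\le\psi|S|+2N^{-c}$, so $|S|=o(1)$. This family contains $\emptyset$ and is closed under increasing unions. It therefore has a member $S_0$ that is maximal up to null sets.

Put $G=S_0^c$. If $S\subset G$ and $0<|S|\le1/2$, then $S_0\cup S$ is not in the family. Subtracting the inequality for $S_0$ gives

$$
Q'(S\times(G\setminus S))\ge\psi|S|.
$$

Let $A^\circ$ be the density of $Q'$ restricted to $G\times G$. The display gives $\beta^\circ\ge\psi\beta$ almost everywhere on $G$, so the pointwise bounds hold with a smaller $c$. Since $\beta^\circ\le\beta$, it also shows that the chain has conductance at least $\psi$. Cheeger's inequality [18] gives a gap of at least $\psi^2/8$. ∎

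### A.3 Sampling a kernel

We use a consequence of the dimension-free form of Rudelson's inequality [19, Lemma 1]. Take at most $N$ i.i.d. vectors in a Hilbert space, with $\|\mathbb EY\otimes Y\|\le V$ and $|Y|^2\le VN^{1-c}$. Then, w.o.p.,

$$
\Big\|\sum_iY_i\otimes Y_i\Big\|\le NV(1+N^{-c/2}\log N).\tag{11}
$$

**Lemma 4.** *Let $\chi_i$ be i.i.d. and independent of the $B_{ij}$. Let $H$ be a symmetric matrix with zero diagonal and entries $H_{ij}=H(\chi_i,\chi_j,B_{ij})$. Suppose $|H_{12}|\le N^{1-c}$ and $\mathbb E[H_{12}^2\mid\chi_1]\le N^{1-c}$. Suppose also that the integral operator with kernel $\bar H=\mathbb E[H_{12}\mid\chi_1,\chi_2]$ has spectrum at most $\lambda\in[0,1]$. Then $\lambda_{\max}(H)\le N(\lambda+N^{-c/5})$ w.o.p.*

*Proof.* Put $\eta=N^{-c/4}$. Let $\bar H_0$ be the part of $\bar H$ with eigenvalues of modulus above $\eta$, and let $Y(\chi)$ list the corresponding orthonormal eigenfunctions. Bessel's inequality gives $|Y|^2\le N^{1-c/2}$ and $|\bar H_0|\le N^{1-3c/4}$. By (11), the sampled matrix of $\bar H_0$, with its diagonal removed, has top eigenvalue at most $N(\lambda+2\eta\log N)$.

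The remainder $H'$ has entries at most $2N^{1-3c/4}$ in modulus, and its mean operator $\bar H'$ has norm at most $\eta$. By orthogonality, $\mathbb E[H_{12}'^2\mid\chi_1]\le N^{1-c}$. We bound it by decoupling, as in [21].

Fix $S\subset\{1,\dots,N\}$. By (11), the Gram matrix of the functions $\bar H'(\chi_i,\cdot)$, $i\in S$, has norm at most $2N\eta^2$ w.o.p. Given $(\chi_i)_{i\in S}$, the columns of the block $H'_{S,S^c}$ are i.i.d. Their second moment matrix is this Gram matrix plus a diagonal matrix bounded by $N^{1-c}$. Its norm is thus at most $3N\eta^2$.

By Chernoff's inequality conditional on $\chi_j$, column $j$ has squared norm at most $2N^{2-c}$ w.o.p. Truncate the columns at this level and apply (11) again. This gives $\|H'_{S,S^c}\|\le\sqrt6N\eta$ w.o.p.

The matrix $H'$ is four times the average over $S$ of these blocks, padded with zeros. All norms are at most $2N^2$, so the expected excess over the last bound is $O(N^{-C})$ for every $C$. Markov's inequality gives $\|H'\|\le10N\eta$ w.o.p. ∎

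### A.4 Diffusion on the core

**Lemma 5.** *Suppose $\limsup I/\Lambda<1$. With probability tending to one, there is a map $u\mapsto\hat u\in H^1(\mathcal M)$ with the following properties. For all $u$ with $\|u\|_\infty\le1$, we have $|\hat u|\le1$ and*

$$
\mathcal E(\hat u)\le(1+o(1))\mathcal E_N(u).\tag{12}
$$

*For each continuous $\phi$ and all such $u$,*

$$
\frac1N\sum_i\delta_i\beta_i|u_i-\phi(x_i)|\le\|\hat u-\phi\|_{L^1(\hat\mu)}+o_P(1)\big(1+\mathcal E_N(u)^{1/2}\big).\tag{13}
$$

*Proof.* Fix $R$ and $z\in\mathcal T_R$. Write $\tau_i=\tau_z(y_i)$ and $G_{ij}=A^\circ_{ij}B_{ij}/p$. Define

$$
e_z(u)=\frac1{2N(N-1)}\sum_{i\ne j}\tau_i\tau_jG_{ij}(u_i-u_j)^2.
$$

By (4), $\int_{\mathcal T_R}e_z(u)\,d\omega\le\epsilon^2\mathcal E_N(u)$. Let $\bar u(z)$, $\operatorname{Var}_z$ and $\operatorname{Cov}_z$ denote the mean, variance and covariance for weights proportional to $\tau_i\beta_i^\circ$. Differentiation gives $\nabla\bar u=\operatorname{Cov}_z(u,y)/h$.

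*Step 1: local averages.* For a unit vector $\mathbf e$, let $\zeta_i=\mathbf e\cdot(y_i-\bar y_z)/\sqrt h$. W.o.p., for all $i$ and $\mathbf e$,

$$
\frac1{N-1}\sum_{j\ne i}\tau_jG_{ij}=(1+O(N^{-c}))\beta_i^\circ,\qquad
\frac1{N-1}\sum_{j\ne i}\tau_jG_{ij}\zeta_j=O(N^{-c})\beta_i^\circ,\tag{14}
$$

$$
\frac1N\sum_i\tau_i\beta_i^\circ=1+o(1),\qquad\frac1N\sum_i\tau_i\beta_i^\circ\zeta_i^2\le1+o(1).\tag{15}
$$

These follow from Bernstein's inequality, applied coordinatewise. For (14), condition on node $i$ and divide by $\beta_i^\circ$. By Lemmas 1 and 3, all summands are then bounded by $C_RN^{1-c}$ and have bounded absolute mean.

*Step 2: a Poincaré inequality.* Apply Lemma 4 with $\chi_i=(y_i,\xi_i)$ and

$$
H_{ij}=\sqrt{\frac{\tau_i\tau_j}{\beta_i^\circ\beta_j^\circ}}\Big(G_{ij}-\frac{\beta_i^\circ\beta_j^\circ}\vartheta\Big),
$$

set to zero if $\beta_i^\circ\beta_j^\circ=0$. The size conditions follow from $\tau_i\le C_RpN/k$ and Lemma 3. The mean operator is a tensor product. One factor is the projection onto $\sqrt{\tau_z}$. The other is the symmetrized core chain with its top eigenvector removed. So we may take $\lambda=1-\mathfrak g$.

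Center $u$ so that $\bar u(z)=0$, and put $U_i=(\tau_i\beta_i^\circ)^{1/2}u_i$. Then $\sum_{i\ne j}\tau_i\tau_jG_{ij}u_iu_j\le U^\top HU$. Expanding $e_z$ and using (14) gives $e_z(u)\ge(\mathfrak g-O(N^{-c}))|U|^2/N$. Hence

$$
\operatorname{Var}_z(u)\le N^{o(1)}e_z(u).\tag{16}
$$

*Step 3: the sharp constant.* By (14), the bilinear form of $e_z$ satisfies, for every $u$,

$$
e_z(u,\zeta)=\frac1N\sum_i\tau_i\beta_i^\circ u_i\Big(\zeta_i+O(N^{-c})(1+|\zeta_i|)\Big).
$$

Taking $u=\zeta$ gives $e_z(\zeta)\le1+o(1)$. For centered $u$, Cauchy–Schwarz then gives

$$
|\operatorname{Cov}_z(u,\zeta)|\le(1+o(1))e_z(u)^{1/2}+O(N^{-c})\operatorname{Var}_z(u)^{1/2}.
$$

The last term is absorbed by (16). Therefore

$$
h|\nabla\bar u(z)|^2\le(1+o(1))e_z(u).\tag{17}
$$

Estimates (14)–(16) hold simultaneously on any net of $\mathcal T_R$ of polynomial size. We have $\epsilon\ge N^{-1/d}$, and $\max|y_i|\le N$ w.o.p., so $|\nabla_z\log\tau_i|\le N^C$. On a fine enough net, replacing $z$ by a net point changes every $\tau_i$ by a factor $1+O(N^{-10})$. This preserves (14)–(16), with $\bar y_z$ taken at the net point. Thus (16) and (17) hold throughout $\mathcal T_R$.

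*Step 4: averaging across the tube.* Let $R\to\infty$ slowly enough that all preceding estimates remain valid and $Rb\to0$. Define $\hat u(x)$ as the average of $\bar u(x+bt)$ over normal vectors $|t|\le R$, with weight $e^{-|t|^2}$.

In a local orthonormal normal frame, the map $x\mapsto x+bt$ has derivative of norm at most $1+CRb$. Jensen's inequality, Lemma 1(ii) and (17) give

$$
\mathcal E(\hat u)\le\frac{1+o(1)}2\int_{\mathcal T_R}|\nabla\bar u|^2d\omega\le(1+o(1))\mathcal E_N(u).
$$

A Gaussian measure restricted to a ball satisfies the Gaussian Poincaré inequality. Together with (16), this gives

$$
\int_{\mathcal T_R}\big(\operatorname{Var}_z(u)+|\bar u(z)-\hat u(x)|^2\big)d\omega\le(N^{o(1)}\epsilon^2+Cb^2)\mathcal E_N(u).
$$

Hence the right side of (13) bounds

$$
\frac1N\sum_i\beta_i^\circ\int_{\mathcal T_R}\tau_z(y_i)\,|u_i-\phi(x)|\,d\omega(z),\qquad z=x+bt.
$$

Since $\tau_z(y)d\omega(z)\le C\varphi_h(y-z)dz$ and $\gamma\to0$, replacing $\phi(x)$ by $\phi(x_i)$ costs $o_P(1)$. Finally, the weight $\beta_i^\circ\int_{\mathcal T_R}\tau_z(y_i)d\omega$ is at most $\beta_i\delta_i$, and its mean $\vartheta\,\omega(\mathcal T_R)$ tends to one. Replacing it by $\beta_i\delta_i$ also costs $o_P(1)$. ∎

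### A.5 From typical nodes to the core

**Lemma 6.** *For each smooth $\phi$ and all $u$ with $\|u\|_\infty\le1$,*

$$
\frac1N\sum_i\delta_i|u_i-\phi(x_i)|\le\frac1N\sum_i\delta_i\beta_i|u_i-\phi(x_i)|+o_P(1)(1+X(u))
$$

*in each of the following cases:*

*(a) $\limsup\Theta<1$ and $X(u)=\mathcal E_N(u)^{1/2}$;*

*(b) $\limsup E(r,1)/\Lambda<1$ and $X(u)=\epsilon^{-1}\|u-\mathbf Pu\|_\infty$.*

*Proof.* If $M=n$, then $\beta=1$ and there is nothing to prove. Let $M\to\infty$. Choose a small $\eta>0$ with $I\le(1-2\eta)\Lambda$.

*Step 1: a path of laws.* Start with $v_0=1$. Let $a_l$ be the largest $a\le r$ with $E(a,v_l)\le(1-\eta)\Lambda$, and put $v_{l+1}=a_l^2v_l+1-a_l$. Then

$$
v_{l+1}-\frac1{1+a_l}=a_l^2\Big(v_l-\frac1{1+a_l}\Big).
$$

By induction, $v_l$ is nonincreasing, $a_l$ is nondecreasing, and $v_l\ge1/(1+a_l)\ge v_*$.

Suppose $a_l<r$. Then $E(a_l,v_l)=(1-\eta)\Lambda$, whereas $E(a_l,1/(1+a_l))\le I$. Since $mr^2\le4\Lambda$, subtraction gives $v_l-1/(1+a_l)\ge\eta/2$. Thus $v_l-v_{l+1}\ge\eta(1-r)/2$.

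It follows that $a_l=r$ after $O(1+s)$ steps. After another $\lceil(1+s)\log N\rceil$ steps, we have $v_l-v_*\le r/N$. So at some index $l_*=N^{o(1)}$, Pinsker's inequality gives

$$
\|w_{v_{l_*}}-\beta\|_{L^1(\nu)}\le C\sqrt m\,r/N\to0.\tag{18}
$$

*Step 2: realizing the path in the graph.* If $a_0<r$, then $E(a_0,1)\ge I$. By (8), $s(1-a)\le Ca$ on $[a_0,r]$, with an absolute constant. The concentration statement therefore applies to each density $F_l=w_{v_l}T_{a_l}$.

Under $F_l$, the mean of $\log(F_l/w_{v_l}(\xi))$ is at most $(1-\eta)\Lambda$. So is the mean of $\log(F_l/w_{v_{l+1}}(\xi'))$, because $\int w_v\log w_v\,d\nu$ increases as $v\le1$ decreases. Hence Lemma 2 applies to both the rows and the columns of

$$
\Pi_l(i,j)=\frac{\kappa_{ij}F_l(\xi_i,\xi_j)}{N(N-1)},\qquad i\ne j.
$$

The row sums are within $N^{-c}$ of $\delta_iw_{v_l}(\xi_i)/N$ in expected $\ell^1$ distance. The column sums are equally close to $\delta_jw_{v_{l+1}}(\xi_j)/N$. Also $\mathbb E\sum\Pi_l(i,j)|y_i-y_j|\le C\epsilon$.

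*Step 3: the cost of the path.* In case (a), (7) and (8) give $J(a_l)\le J(a_0)\le J+C\eta\Lambda$. Take $\eta$ small enough that this is at most $(1-\eta)\log\epsilon^{-2}$. By (5) and concentration, $F_l\le N^{-c}\epsilon^{-2}A$ outside a set of $F_l$-probability at most $N^{-c}$.

On the pairs satisfying this bound, $\sum\Pi_l(i,j)(u_i-u_j)^2\le2N^{-c}\mathcal E_N(u)$. The other pairs have expected mass at most $N^{-c}$. Since $l_*=N^{o(1)}$, Cauchy–Schwarz gives

$$
\sum_{l<l_*}\sum_{i\ne j}\Pi_l(i,j)|u_i-u_j|\le o_P(1)(1+X(u)).
$$

Put $e_i=|u_i-\phi^e(y_i)|$. Sum the inequality $e_i\le e_j+|u_i-u_j|+C|y_i-y_j|$ against $\Pi_l$, and telescope over $l<l_*$ using Step 2. The total error from the marginals and the distances is $o_P(1)$. Now use (18), and replace $\phi^e(y_i)$ by $\phi(x_i)$ at a cost of $o_P(1)$.

In case (b), choose $\eta$ so that $a_0=r$. Each row of $\Pi_l$ is then proportional to the same row of $\mathbf P$. Telescope instead the inequality

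$$
e_i\le\sum_jP_{ij}\big(e_j+C|y_i-y_j|\big)+\epsilon X(u),
$$

and use $l_*\epsilon\to0$. ∎

### A.6 The faithful phase

We prove Theorem 1(a) and the positive part of Theorem 2(a) together. For the first, $\|\cdot\|$ means $\|\cdot\|_N$ on the graph and the $L^2(\mu)$ norm on the manifold. For the second, it means $\|\cdot\|_D$ and the $L^2(\hat\mu)$ norm, and the operators are the random-walk ones.

*Resolvents.* Let $f$ be smooth with $|f|\le1$. The vector $u=(1+\mathbf L)^{-1}\mathbf Sf$ minimizes

$$
\mathcal F_N(u)=\mathcal E_N(u)+\|u-\mathbf Sf\|^2.
$$

It satisfies $|u|\le1$ and $\mathcal E_N(u)\le\|\mathbf Sf\|^2$. The smooth function $f_*=(1+\mathcal L)^{-1}f$ minimizes $\mathcal F(v)=\mathcal E(v)+\|v-f\|^2$.

Pass to a subsequence on which all error terms and laws of large numbers converge almost surely, for a countable dense family of smooth $\phi$. Fix a realization and a further subsequence attaining $\liminf\mathcal F_N(u)$. By (12) and Rellich's theorem, we may assume that $\hat u\to v$ in $L^2$ and $\mathcal E(v)\le\liminf\mathcal E_N(u)$.

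By (10) and (13),

$$
\limsup\frac1N\sum_i\Delta_i|u_i-\phi(x_i)|\le\|v-\phi\|_{L^1(\hat\mu)}.
$$

If $\limsup\Theta<1$, Lemma 6(a) also gives, for $|\phi|\le1$ and rational $\eta>0$,

$$
\limsup\frac1N\sum_i|u_i-\phi(x_i)|\le\eta^{-1}\|v-\phi\|_{L^1(\hat\mu)}+2\limsup\mathbb P(\delta_1<\eta).
$$

Let $\phi\to v$, then $\eta\to0$. Since all functions are bounded, $\|u-\mathbf Sf\|\to\|v-f\|$ in either case. Thus $\liminf\mathcal F_N(u)\ge\mathcal F(f_*)$ almost surely. By Fatou's lemma, the same holds in expectation.

For $u_i'=f_*^e(y_i)$, Lemma 1 gives $\limsup\mathbb E\mathcal F_N(u')\le\mathcal F(f_*)$. Since $\|u-u'\|^2\le\mathcal F_N(u')-\mathcal F_N(u)$, we conclude that

$$
\|(1+\mathbf L)^{-1}\mathbf Sf-\mathbf S(1+\mathcal L)^{-1}f\|=o_P(1).
$$

*Filters.* If $\mathcal Lf=\lambda f$, then $\mathbf Sf$ is an approximate eigenvector of the self-adjoint contraction $(1+\mathbf L)^{-1}$. The spectral theorem gives

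$$
\|e^{-t\mathbf L}\mathbf Sf-\mathbf Se^{-t\mathcal L}f\|=o_P(1).\tag{19}
$$

Finite sums of eigenfunctions are uniformly dense in $C(\mathcal M)$, and both semigroups contract the supremum norm. So (19) holds for every continuous $f$.

*Networks.* All MNN features are continuous, and $e^{-t\mathbf L}$ is a contraction. Induction over the layers gives convergence of the output for fixed $\mathbf H$. Both outputs are Lipschitz in $\mathbf H$ in the supremum norm, uniformly in $N$. A finite net of $\mathcal H$ makes the convergence uniform.

In Theorem 1(a), the law of large numbers on this net gives $R_{\rm test}\to R_{\mathcal L}$ uniformly. The training graph has $\Theta=0$, so $R_{\rm train}$ has the same limit.

*Theorem 2(b).* For $t\ge1$, the operator $e^{-t\mathbf L^{\rm rw}}$ is a mixture of powers of $\mathbf P$ with Poisson$(t/\epsilon^2)$ weights. Shifting this law by one changes it by $O(\epsilon)$ in total variation. Therefore

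$$
\|(\mathrm{Id}-\mathbf P)e^{-t\mathbf L^{\rm rw}}u\|_\infty\le C\epsilon\|u\|_\infty.
$$

Since $1/\delta_1$ is bounded in probability, Lemma 6(b) and (10) turn the convergence of each diffused feature in $\|\cdot\|_D$ into convergence in $\|\cdot\|_N$. The taps at $t=0$ are handled by induction over the layers. ∎

### A.7 The frozen phase

We have $\|e^{-t\mathbf L}u-u\|^2\le t\,\mathcal E_N(u)$. It thus suffices to find, for each smooth $f$, vectors $u$ with

$$
\|u-\mathbf Sf\|=o_P(1),\qquad\mathcal E_N(u)=o_P(1).\tag{20}
$$

Then (19) holds with $\mathcal L=0$, and the network argument above applies. After passing to a subsequence, one of two cases holds.

*Case 1: $(I-\Lambda)/(1+r\sqrt m)\to\infty$.* By (7), this includes $\liminf I/\Lambda>1$. By (6), the variance bound and symmetry, there is $U\to\infty$ such that

$$
Q\big(A\ge Uk\max\{\beta(\xi),\beta(\xi')\}\big)\to1.
$$

Fix $R$. Call a pair $ij$ *heavy* if it satisfies this inequality, $B_{ij}=1$, and $|y_i-y_j|\le R\epsilon$. Given node $i$, the first condition has probability at most $1/(Uk)$, by Markov's inequality. The other two force $\kappa_{ij}\ge c_RN/k$, so they have probability at most $C_Rk/N$. By independence, the pair is heavy with probability at most $C_R/(UN)$.

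If $i$ belongs to exactly one heavy pair $ij$, put $u_i=f^e((y_i+y_j)/2)$. Otherwise put $u_i=f^e(y_i)$. In all cases $|u_i-f^e(y_i)|\le CR\epsilon$.

Condition on nodes $1,2$ and on $B_{12}$. Except with probability at most $C_R/U$, neither node forms a heavy pair with a third node. In that event, $u_1=u_2$ if the pair $12$ is heavy, and $|u_1-u_2|\le C|y_1-y_2|$ otherwise. Lemma 1(i) now gives

$$
\mathbb E\mathcal E_N(u)\le\frac C{\epsilon^2}\mathbb E\big[\kappa_{12}A_{12}|y_1-y_2|^2;\ 12\text{ not heavy}\big]+\frac{C_R}U
\le o(1)+\frac C{R^2}+\frac{C_R}U.
$$

Letting $R\to\infty$ slowly proves (20) in both norms. This also proves the negative part of Theorem 2(a).

*Case 2: $I\le\Lambda+C(1+r\sqrt m)$.* By (7), $I\le(1+o(1))\Lambda$. Hence $\liminf\Theta>1$ forces $J\ge(1+c)\log\epsilon^{-2}$.

Write $a=a_*$ and $\theta=a/(s(1-a))\le1$. Either $\theta=1$, or $E(a,1)=\Lambda$ and (8) gives $\theta\ge c$. Thus $J\le ms(1-a)\le Cm$. It follows that $m\ge c\log N$, and that $s$ is bounded.

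Since $D_1^\theta\le\sum_jW_{1j}^\theta$, a Gaussian integral gives

$$
\mathbb E[D_1^\theta\mid\xi_1]\le CpN\epsilon^d(1-a)^{(M-n)/2}e^{-a|\xi_1|^2/2}.
$$

Here $a|\xi_1|^2=am+o_P(\log N)$. Markov's inequality and Lemma 1(i) give

$$
\begin{aligned}
\log\Delta_1&\le\frac1\theta\Big[\Lambda-\frac m2\Big(\log\frac1{1-a}+a\Big)\Big]-\Lambda+\frac m2\log(1+2s)+o_P(\log N)\\
&=(\theta^{-1}-1)(\Lambda-E(a,1))-J+o_P(\log N).
\end{aligned}
$$

The first term in the last line vanishes by the choice of $a$. So $\Delta_1\le N^{-c}\epsilon^2$ with probability tending to one.

Put $u_i=f(x_i)\mathbf 1\{\Delta_i\le N^{-c}\epsilon^2\}$. Then $\|u-\mathbf Sf\|_N=o_P(1)$ and $\mathcal E_N(u)\le2\epsilon^{-2}\|u\|_D^2\le CN^{-c}$. This proves Theorem 1(b). ∎

### A.8 The observed degree and noisy features

*Proof of Theorem 1(c).* Suppose $I\le\frac32\Lambda$. By (6), the $Q$-means of $\log(A/k)$ and $\log\beta$ are at most $\Lambda+O(1)\le(1-c)\log N$. Hence the event

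$$
A\le N^{1-c}k,\qquad\beta(\xi)\le N^{1-c},\qquad\beta(\xi')\le N^{1-c}
$$

has $Q$-probability tending to one. Restrict the terms of $\bar\Delta=\frac1{N(N-1)}\sum_{i\ne j}\kappa_{ij}A_{ij}$ to this event. This changes the sum by $o(1)$ in $L^1$. By Lemma 1(i), identical pairs and pairs sharing one node each contribute $O(N^{-c})$ to the variance of the restricted sum.

Thus $\bar\Delta\to1$ in probability, which also completes Theorem 2(a). The spectral theorem gives $\|e^{-t\mathbf L/\bar\Delta}-e^{-t\mathbf L}\|=o_P(1)$. ∎

*Proof of Proposition 1.* Let $\mathbf n$ be the error in one feature, and let $t\ge1$. Choose finitely many continuous functions $0\le\phi_l\le1$ with small supports and $\max_l\phi_l=1$ everywhere. The matrix $e^{-t\mathbf L}$ is stochastic. Conditionally on the points and the graph,

$$
\mathbb E\|e^{-t\mathbf L}\mathbf n\|_N^2\le\frac CN\sum_i\max_j\,[e^{-t\mathbf L}]_{ij}\le\frac CN\sum_i\max_l\,[e^{-t\mathbf L}\mathbf S\phi_l]_i.
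$$

By (19), the right side is at most $C\max_l\|e^{-t\mathcal L}\phi_l\|_\infty+o_P(1)$. The heat kernel of $\mathcal L$ is bounded, so the first term tends to zero with the size of the supports. The errors therefore change the first layer, and hence the output, by $o_P(1)$, uniformly over $\mathcal H$. ∎
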